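# The Cost of Removing a Disjunction or an Argument from Linear Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets of existential rules are equivalent if they entail the same conjunctive queries over a given query schema from all databases over a given data schema; the remaining symbols are auxiliary. We determine the worst-case cost of two simplifications of linear rules, among the inputs for which they are possible. The first removes a single disjunctive rule from a set of binary inclusion dependencies, and may output any weakly frontier-guarded set of tuple-generating dependencies (TGDs). The second lowers the arity of linear TGDs from $k+1$ to $k$, for any $k\ge2$ if conjunctive heads are allowed and for any $k\ge3$ if heads are single atoms. In both cases, over fixed schemas, the existence of a simplification is $\Sigma^0_2$-complete, and the blow-up eventually exceeds every function computable with a halting oracle. Up to a polynomial change of the input size, no two decidable rule languages with decidable query answering have a larger gap.

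## 1 Introduction

Existential rules describe the domain knowledge used in ontology-mediated query answering (OMQA). Query answering is undecidable for arbitrary TGDs, so applications rely on sublanguages. Among the simplest are linear TGDs (Calì, Gottlob, and Lukasiewicz 2012), whose bodies have one atom. Much larger is the class of weakly frontier-guarded TGDs (Baget et al. 2011a), which contains the linear, guarded, frontier-guarded and weakly guarded ones.

Such languages can be compared by their *program expressive power* (Arenas, Gottlob, and Pieris 2014; Zhang, Zhang, and You 2016), that is, by the sets of database-query pairs they define. Zhang (2021) studied this power for several languages. His Theorem 8 translates every finite set of disjunctive TGDs (DTGDs) into TGDs that entail the same conjunctive queries. His Theorem 17 describes definability by linear TGDs in terms of tree automata, and he suggests that automata techniques may help to optimize ontologies.

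Two questions arise. The translation produces unguarded rules even from linear input. If a linear or guarded equivalent exists, how large must it be? And within linear TGDs, what does it cost to lower the arity, which governs the size of the automata and the complexity of reasoning?

Earlier work shows that equivalence of two *given* rule sets is undecidable, both for the description logic $\mathcal{ALC}$ (Botoeva et al. 2019) and for linear TGDs (Jung, Lutz, and Marcinkowski 2022). Those problems lie in $\Pi^0_1$, and their undecidability gives no lower bound on the size of a translation.

We answer both questions with matching bounds. Let $\beta(n)$ be the largest number printed by a Turing machine of size at most $n$ that prints only finitely many different numbers. This function outgrows every function computable with a halting oracle, including the busy beaver function. Over fixed schemas, and up to a polynomial change of the argument, each of the following has worst-case cost $\beta$.

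- Replacing binary inclusion dependencies and one rule $P(x)\to P_0(x)\vee P_1(x)\vee P_2(x)$ by linear, guarded or weakly frontier-guarded TGDs (Theorem 4).
- Replacing linear TGDs of arity $k+1$ by linear TGDs of arity $k$, where $k\ge2$, or $k\ge3$ for single-atom heads (Theorem 7).

In each case, deciding whether a replacement exists is $\Sigma^0_2$-complete. So no characterization of these definability questions can be made effective, or be given a size bound, even with the help of a halting oracle. Our proofs do not use Zhang's characterizations.

## 2 Preliminaries

**Instances and Queries.** An *instance* is a set of facts over constants and nulls. A *database* is a finite instance without nulls. Homomorphisms fix constants. A *match* of a conjunction of atoms is a homomorphism from it to an instance. We write BCQ for Boolean conjunctive query.

**Existential Rule Languages.** A *DTGD* is a constant-free rule $\phi\to\exists\bar z\,(\psi_1\vee\dots\vee\psi_n)$, where $\phi$ and the $\psi_i$ are conjunctions of relational atoms. It is a *TGD* if $n=1$, *linear* if $\phi$ is one atom, and *canonical* if each $\psi_i$ is one atom. Rules need not be canonical unless we say so. A *binary inclusion dependency* is a canonical linear TGD whose atoms have arity at most two and repeat no variable.

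The *frontier* of a rule consists of the variables shared by body and head. The *arity* of a rule set is the largest arity of its symbols. Its *width* is the largest frontier size of a rule that has an existential variable. Linear sets of arity at most $k$ and canonical sets of TGDs of arity at most $k+1$ therefore have width at most $k$. All rule sets are finite. The *size* $\|\Sigma\|\ge1$ is the length of a standard binary encoding, so it bounds the numbers of rules, atoms and variables.

To make a TGD canonical, replace its head by a fresh atom on all head variables, and derive each original head atom from that atom. This preserves linearity. The arity of the fresh symbol is the number of head variables.

The *affected positions* of a set of TGDs form the least set that contains the head positions of existential variables, and the head positions of each variable whose body occurrences are all affected. The set is *weakly frontier-guarded* (WFG) if, in each rule, the frontier variables whose body occurrences are all affected, if any, occur together in one body atom. BCQ entailment is decidable for WFG sets (Baget et al. 2011a) and for linear DTGDs (Bourhis et al. 2016), with the rules as part of the input.

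We use the oblivious chase. A *trigger* is a TGD together with a match of its body. Every trigger fires once, in a fair order, and *outputs* its head with fresh nulls for the existential variables. The result $\mathit{chase}(D,\Sigma)$ is a model of $D\cup\Sigma$ and satisfies exactly the entailed BCQs.

**OMQA-ontologies.** The data schema is always $\{P\}$ with $P$ unary, and $\mathscr Q$ denotes the query schema. The *ontology* of $\Sigma$ is the set of pairs $(D,q)$ with $D\cup\Sigma\vDash q$, where $D$ is a nonempty $\{P\}$-database and $q$ is a $\mathscr Q$-BCQ whose constants occur in $D$. Rule sets with the same ontology are *equivalent*. Making rules canonical preserves the ontology.

We say that $\Sigma$ *presents* a constant-free $\mathscr Q$-instance $A$ if its ontology consists of the pairs $(D,q)$ with $A\models q$. Suppose that $\Sigma$ consists of linear TGDs and that $P$ occurs only in bodies of rules with empty frontier. Then $\Sigma$ presents the $\mathscr Q$-part of $\mathit{chase}(\{P(c)\},\Sigma)$, since any other database yields disjoint copies of that instance.

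**Trade-offs.** An *enumerator* $M$ is a Turing machine that starts on a blank tape and prints positive integers. Let $W_M$ be the set it prints and $|M|$ the length of its description. With $\max\emptyset=0$, put
$$\beta(n)=\max\{\max W_M : |M|\le n,\ W_M\text{ finite}\}.$$

For classes $\mathcal S,\mathcal T$ of rule sets, let $\mathrm{cost}(n)$ be the least $d$ such that every $\Sigma\in\mathcal S$ of size at most $n$ with an equivalent in $\mathcal T$ has one of size at most $d$. The trade-off from $\mathcal S$ to $\mathcal T$ is *maximal* if:

1. deciding whether $\Sigma\in\mathcal S$ has an equivalent in $\mathcal T$ is $\Sigma^0_2$-complete;
2. for some polynomial $p$ and all $n$, both $\beta(n)\le\mathrm{cost}(p(n))$ and $\mathrm{cost}(n)\le\beta(p(n))$;
3. every total function $f$ computable with a halting oracle satisfies $f(n)<\mathrm{cost}(n)$ for all large $n$.

**Proposition 1.** *Let $\mathcal S$ and $\mathcal T$ be decidable classes with decidable BCQ entailment. Then the upper bounds in items 1 and 2 hold. The trade-off is maximal if there are a polynomial-time map $M\mapsto\Sigma_M\in\mathcal S$ and a nondecreasing computable function $B$ such that:*

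- *(i) if $W_M$ is finite, then $\Sigma_M$ has an equivalent in $\mathcal T$;*
- *(ii) if $\Gamma\in\mathcal T$ is equivalent to $\Sigma_M$, then $m\le B(\|\Gamma\|)$ for all $m\in W_M$.*

Proofs omitted from the main text are given in full in the appendix.

**Two-stack Machines.** The operations $\mathit{Op}=\{+0,+1,-0,-1\}$ act on binary words. The operation $+b$ appends $b$. The operation $-b$ deletes a final $b$, and is undefined on words that do not end in $b$. Each operation is injective. We write $w\cdot o$ for the result and extend this notation to sequences.

Let $\Lambda=\mathit{Op}^2$, and let $\pi^1,\pi^2$ be the projections of $\pi\in\Lambda^*$. A *machine* is a complete deterministic finite automaton over $\Lambda$, with initial state $s_0$ and transition function $\delta$. A *run on $(u,v)$* is an accepted word $\pi$ for which $u\cdot\pi^1$ and $v\cdot\pi^2$ are both defined.

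**Lemma 2.** *From $M$ one can compute, in polynomial time, machines $K$ and $K'$ with the following properties.*

1. *The runs of $K$ on $(\varepsilon,\varepsilon)$ are words $\pi_m$, one for each $m\in W_M$. Moreover $|\pi_m|\ge m$, and no such run has length strictly between $|\pi_m|-m$ and $|\pi_m|$.*
2. *For all $m,n\ge0$ and all $v$, the machine $K'$ has a run on $(01^m0^n,v)$ iff $n=m\in W_M$.*

## 3 Weakly Frontier-guarded TGDs

Both lower bounds move one part of a chase to another place in the same chase. This section provides the tool. It is a version of the tree decompositions and patterns of Baget et al. (2011b) and Thomazo et al. (2012).

**The Chase Tree.** Let $\Gamma$ be WFG, $\ell=\|\Gamma\|$ and $I=\mathit{chase}(\{P(c)\},\Gamma)$. The *bag* of a trigger is the set of nulls in its output. Its *interface* is the set of nulls in the image of its frontier. A bag consists of the interface and the fresh nulls, and has at most $\ell$ elements.

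Nulls occur only at affected positions. A nonempty interface therefore lies in one fact of the body image, and hence in the bag of an earlier trigger. Take the earliest trigger whose bag contains the interface as the *parent*. Triggers with empty interface become children of an extra root, which has an empty bag and outputs $P(c)$. This tree has three properties.

**(T1)** The nodes whose bags contain a given null form a connected subtree, whose top is the trigger that created the null. Indeed, every other such node has the null in its interface, and so in its parent's bag.

**(T2)** The earliest trigger whose bag contains a given nonempty set has an existential variable. Otherwise its bag would equal its interface and lie in an earlier bag. In particular, every parent other than the root has an existential variable.

For a trigger $p$, let $I_p$ be the union of the outputs in the subtree of $p$. A null is *inner* for $p$ if it was created in that subtree. It is *outer* if it is neither inner nor in the interface of $p$. From (T1) we get:

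**(T3)** Inner nulls occur only in bags inside the subtree of $p$, and outer nulls only in bags outside it.

**Types.** A *test* consists of a subset $\Phi$ of the body of a rule of $\Gamma$ and a partial map $\nu$ from the variables of $\Phi$ to $\{0,\dots,\ell\}$. Let $(u_1,\dots,u_r)$ be a tuple of nulls with $r\le\ell$, and put $u_0=c$. The tuple *passes* the test if all values of $\nu$ are at most $r$ and some match of $\Phi$ in $I$ sends each $x\in\mathrm{dom}(\nu)$ to $u_{\nu(x)}$. Its *type* is $r$ together with the set of tests it passes. The number of types is at most
$$N(\ell)=(\ell+1)\,2^{\ell\,2^\ell(\ell+2)^\ell}.$$

**Lemma 3.** *Let $\bar u$ list the interface of a trigger $p$ without repetition, in any order, and let $\bar v$ have the same type as $\bar u$. Then some homomorphism $I_p\to I$ sends $\bar u$ to $\bar v$.*

We will also use the following consequence of the definitions. If $\Gamma$ presents $A$, then no $\mathscr Q$-fact of $I$ contains $c$, and every finite set of $\mathscr Q$-facts of $I$ maps homomorphically to $A$. This holds because each nonempty such set is an entailed BCQ.

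## 4 DTGDs

In this section, $\mathscr Q$ consists of unary symbols $Z,U$ and binary symbols $E_\lambda$ for $\lambda\in\Lambda$. Let $\mathcal S_\vee$ be the class of sets consisting of binary inclusion dependencies and the rule
$$P(x)\to P_0(x)\vee P_1(x)\vee P_2(x).\tag{1}$$

**Theorem 4.** *Let $\mathcal T$ be any decidable class of WFG sets that contains all sets of binary inclusion dependencies. Over $(\{P\},\mathscr Q)$, the trade-off from $\mathcal S_\vee$ to $\mathcal T$ is maximal.*

**Construction.** Take $K$ from Lemma 2. One disjunct of (1) will describe its finite control, and the other two its stacks. The set $\Sigma_M$ contains (1) and the following rules, for all states $s$, all $\lambda\in\Lambda$, $i\in\{1,2\}$ and $b\in\{0,1\}$:
$$
\begin{aligned}
P_0(x)&\to\exists y\; Z(y)\wedge S_{s_0}(y)\\
S_s(x)&\to\exists y\; E_\lambda(x,y)\wedge S_{\delta(s,\lambda)}(y)\\
S_s(x)&\to U(x)\qquad\text{if $s$ is final}\\[4pt]
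P_i(x)&\to\exists y\; Z(y)\wedge C_i(y)\\
C_i(x)&\to\exists y\; C_i(y)\wedge\bigwedge_{\lambda^i=+b}E_\lambda(x,y)\wedge\bigwedge_{\lambda^i=-b}E_\lambda(y,x)\\
C_i(x)&\to U(x)\wedge G(x)\\
G(x)&\to\exists y\; E_\lambda(x,y)\wedge G(y)\\[4pt]
P(x)&\to\exists y\; J(y)\\
J(x)&\to\exists y\; U(x)\wedge E_\lambda(x,y)\wedge J(y).
\end{aligned}
$$
Every head has at most two variables, and no atom repeats a variable. Once made canonical, $\Sigma_M$ therefore belongs to $\mathcal S_\vee$.

For $X\subseteq\Lambda^*$, let $\mathrm{Tree}(X)$ be the instance on $\Lambda^*$ with all facts $E_\lambda(\pi,\pi\lambda)$, the fact $Z(\varepsilon)$, and $U(\pi)$ for $\pi\in X$. The rules generate the following $\mathscr Q$-instances.

- From $P_0$ they generate $A_0=\mathrm{Tree}(X)$, where $X$ is the set of words accepted by $K$.
- From $P_i$, for $i=1,2$, they generate $A_i$. It contains all binary words, each marked $U$, the fact $Z(\varepsilon)$, and $E_\lambda(w,w\cdot\lambda^i)$ whenever this is defined. Each word is also the root of its own *pendant* copy of the tree $\Lambda^*$, whose other nodes are unmarked.
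- The last two rules generate $A_*$, which is $\mathrm{Tree}(\Lambda^*)$ without its $Z$-fact.

Let $L$ be the set of runs of $K$ on $(\varepsilon,\varepsilon)$.

**Lemma 5.** *$\Sigma_M$ presents the disjoint union $\mathrm{Tree}(L)\sqcup A_*$.*

*Proof.* Every model of $D\cup\Sigma_M$ receives a homomorphism from some $A_i\sqcup A_*$. Conversely, choosing disjunct $i$ for every constant and chasing gives a model whose $\mathscr Q$-part consists of copies of $A_i\sqcup A_*$. So a BCQ is entailed iff it holds in all three instances $A_i\sqcup A_*$.

We may treat the connected components of a BCQ separately. A connected BCQ holds in all three iff it holds in $A_*$ or in the direct product $\Pi=A_0\times A_1\times A_2$. Hence $\Sigma_M$ presents $\Pi\sqcup A_*$.

In $A_0$, each element has at most one incoming edge. In $A_1$ and $A_2$, each element has at most one incoming edge with a given label, because operations are injective. So each element of $\Pi$ has at most one incoming edge. Edges lengthen the first coordinate, and thus every component of $\Pi$ is a tree directed away from its root.

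The only $Z$-element is the root $\rho=(\varepsilon,\varepsilon,\varepsilon)$. All components other than that of $\rho$ therefore map to $A_*$.

A walk that enters a pendant tree never reaches a $U$-element again. So if $(\pi,a_1,a_2)$ is reachable from $\rho$ and marked $U$, then $\pi\in L$. The first projection thus maps the component of $\rho$ to $\mathrm{Tree}(L)$.

For the other direction, follow $\pi$ from $\varepsilon$ in $A_i$. Stay on binary words while the operations are defined, and enter the pendant tree at the first undefined one. If $a_i(\pi)$ is the endpoint, then $\pi\mapsto(\pi,a_1(\pi),a_2(\pi))$ is a homomorphism $\mathrm{Tree}(L)\to\Pi$. ∎

The lengths of words in $L$ have a gap of size $m$ for each $m\in W_M$. In the chase of a WFG set, Lemma 3 lets us shorten a long path by a bounded amount. This gives the lower bound.

**Lemma 6.** *There is a nondecreasing computable function $B$, independent of $M$, such that if a WFG set $\Gamma$ is equivalent to $\Sigma_M$, then $m\le B(\|\Gamma\|)$ for all $m\in W_M$.*

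*Proof of Theorem 4.* If $W_M$ is finite, so is $L$. Take the three rule schemes that generate $A_0$, with $P$ in place of $P_0$ and an automaton for $L$ in place of $K$. Add the rules for $A_*$. The result presents $\mathrm{Tree}(L)\sqcup A_*$, and its canonical form consists of binary inclusion dependencies. By Lemma 5, this gives condition (i) of Proposition 1. Lemma 6 gives condition (ii). ∎

## 5 Linear TGDs

The same gap occurs without any disjunction. Fix $k\ge2$. Let $\mathscr Q_k$ consist of a $k$-ary symbol $C$, a unary symbol $Z$, and binary symbols $\mathit{In}$, $T$ and $E_o$ for $o\in\mathit{Op}$.

**Theorem 7.** *For every $k\ge2$, the following trade-offs over $(\{P\},\mathscr Q_k)$ are maximal:*

1. *from linear TGDs of arity at most $k+1$ to linear TGDs of arity at most $k$;*
2. *from canonical linear TGDs of arity at most $k+2$ to canonical linear TGDs of arity at most $k+1$;*
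3. *from either source class to WFG sets of width at most $k$ and arbitrary arity.*

For sets of TGDs, a union of BCQs is entailed iff one of its members is. The theorem therefore also holds for equivalence under unions of conjunctive queries.

**Construction.** The extra argument lets the rules grow two paths in step and join them by a rung at every level. Each rung carries a *probe*, which is redundant unless the machine $K'$ of Lemma 2 has a run from the two ends of the rung. A rule set without the extra argument will have to count out the position of each rung that is not redundant. Mapping two linked tracks into a structure with absorbing elements is an idea taken from Jung, Lutz, and Marcinkowski (2022).

Let $\bar h=(h_1,\dots,h_{k-1})$ and $h=h_1$. We abbreviate
$$
\begin{aligned}
\mathrm{New}(x)&:=C(\bar h,x)\wedge \mathit{In}(x,x)\wedge T(x,h)\wedge T(h,x),\\
\mathrm{Root}(x)&:=\mathrm{New}(x)\wedge Z(x)\wedge E_{-0}(x,h)\wedge E_{-1}(x,h),\\
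\mathrm{Child}_b(x,y)&:=\mathrm{New}(y)\wedge E_{+b}(x,y)\wedge E_{-b}(y,x)\wedge E_{-(1-b)}(y,h),\\
\mathrm{Sink}&:=T(h,h)\wedge\textstyle\bigwedge_{o\in \mathit{Op}}E_o(h,h).
\end{aligned}
$$
In this section, $\Sigma_M$ consists of the following rules, for all $b\in\{0,1\}$, all states $s$ of $K'$ and all $\lambda\in\Lambda$:
$$
\begin{aligned}
P(x)&\to\exists\bar h\,z\,z'\;\mathrm{Sink}\wedge\mathrm{Root}(z)\wedge\mathrm{Child}_0(z,z')\wedge \mathit{Sp}(\bar h,z') &&(2)\\
C(\bar h,x)&\to\exists y\;\mathrm{Child}_b(x,y) &&(3)\\
\mathit{Sp}(\bar h,x)&\to\exists y\;\mathrm{Child}_1(x,y)\wedge \mathit{Sp}(\bar h,y) &&(4)\\
\mathit{Sp}(\bar h,x)&\to\exists y\;\mathrm{Root}(y)\wedge \mathit{Ld}(\bar h,x,y) &&(5)\\
\mathit{Ld}(\bar h,x,y)&\to\exists x'y'\;\mathrm{Child}_0(x,x')\wedge\mathrm{Child}_0(y,y')\wedge \mathit{Ld}(\bar h,x',y') &&(6)\\
\mathit{Ld}(\bar h,x,y)&\to R(x,y) &&(7)\\
R(x,y)&\to\exists x'y'\;\mathit{In}(x,x')\wedge \mathit{In}(y,y')\wedge S_{s_0}(x',y') &&(8)\\
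S_s(x,y)&\to\exists x'y'\;E_{\lambda^1}(x,x')\wedge E_{\lambda^2}(y,y')\wedge S_{\delta(s,\lambda)}(x',y') &&(9)\\
S_s(x,y)&\to T(x,y)\qquad\text{if $s$ is final.} &&(10)
\end{aligned}
$$
Each instance of (6), (8) and (9) stands for two rules. The first creates $x'$, outputs the first conjunct, and records $(x',y)$, preceded by $\bar h$ in the case of (6), in a fresh symbol. The second creates $y'$ and outputs the rest. Thus $\Sigma_M$ has arity $k+1$, and its heads have at most $k+2$ variables.

The set $\Sigma_M$ presents the $\mathscr Q_k$-part $A$ of $\mathit{chase}(\{P(c)\},\Sigma_M)$. The nulls of $A$ are of three kinds.

- The *hubs* are the nulls $\bar h$.
- The *cells* are the nulls $x$ with $C(\bar h,x)$. They form a forest. A root has *value* $\varepsilon$, and a $b$-child of a cell of value $w$ has value $wb$.
- The *probe nulls* are those created by (8) and (9).

A *rung* is a pair $(x,y)$ with $R(x,y)$. For all $m,n\ge0$ there is exactly one rung $r_{m,n}$ with values $(01^m0^n,0^n)$, and there are no other rungs. The left end of $r_{m,n}$ lies in the tree of $z$. Its right end lies in another tree, which is different for different $m$.

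The *probe* of a rung consists of everything derived from it by (8)–(10). It has a left null and a right null for each $\pi\in\Lambda^*$. These two are joined by $T$ iff $K'$ accepts $\pi$.

The following properties can be read off the rules.

**(A1)** Every cell has an $E_o$-successor for each $o$. If the cell has value $w$, each such successor is a cell of value $w\cdot o$ when this is defined, and is $h$ otherwise. An $E_{+b}$-edge from a cell leads to a child.

**(A2)** An $\mathit{In}$-edge is either a loop at a cell, or leads from an end of a rung to the first probe null on the same side. An $E_o$-edge from a probe null leads one level deeper on the same side of the same probe.

**(A3)** A $T$-fact either contains $h$, or leads from a left null to a right null of the same probe.

**Upper Bound.** We first show that only the rungs $r_{m,m}$ with $m\in W_M$ matter.

**Lemma 8.** *For each finite $V\subseteq W_M$ there is a set $\Gamma_V$ of linear TGDs, of arity $k$ and with at most $k+1$ variables in each head, that presents a subinstance $A_V\subseteq A$. The instances $A_V$ increase with $V$, and every finite subset of $A$ maps homomorphically to some $A_V$.*

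*Proof.* Call the rungs $r_{m,m}$ with $m\in V$ *chosen*. Let $X$ consist of $z$, the ends of the chosen rungs, and their ancestors. The parent edges and the chosen rungs make $X$ a finite undirected tree, because each tree of cells other than that of $z$ meets at most one chosen rung. Orient $X$ away from $z$.

Take a fresh $k$-ary symbol $G_v$ for each $v\in X$. For a set $Y$ of cells, let $\theta_Y$ be the conjunction of the facts of the chase over $\mathscr Q_k\cup\{R\}$ whose terms lie in $Y\cup\bar h$, with nulls read as variables. Let $\Gamma_V$ consist of (3), (8)–(10) and
$$
\begin{aligned}
P(x)&\to\exists\bar h\,z\;\theta_{\{z\}}\wedge G_z(\bar h,z),\\
G_v(\bar h,v)&\to\exists v'\;\theta_{\{v,v'\}}\wedge G_{v'}(\bar h,v')\quad\text{for each oriented edge $(v,v')$ of $X$.}
\end{aligned}
$$
The stated bounds on arity and heads hold. The only $R$-facts generated are the chosen rungs. So $\Gamma_V$ presents the subinstance $A_V$ formed by the hubs, $X$, the cells obtained from $X$ by iterating (3), and the probes of the chosen rungs. It increases with $V$. Its cells are closed under parents, and (A1) holds within it.

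Define a map $g$ on the hubs and cells of $A$, by induction on depth. It is the identity on those in $A_V$. It sends any other root to $z$. It sends any other $b$-child of a cell $x$ to the $b$-child that (3) creates for $g(x)$. Then $g$ preserves values and maps every fact of $A$ on hubs and cells into $A_V$.

Let $(x,y)$ be a rung on whose values $K'$ has no run. We extend $g$ to its probe. Send the two nulls for $\varepsilon$ to $g(x)$ and $g(y)$, using the $\mathit{In}$-loops. Send each further null along an $E_o$-edge with the required label, which exists by (A1) and $\mathrm{Sink}$.

If $K'$ accepts $\pi$, then $\pi$ is not a run, so some operation is undefined on one side. On that side the null for $\pi$ is sent to $h$. Its partner is sent to a cell or to $h$, so the required $T$-fact is present.

A finite subset of $A$ meets finitely many probes. By Lemma 2, those on whose values $K'$ has a run belong to rungs $r_{m,m}$ with $m\in W_M$. Let $V$ contain these $m$. Extend $g$ by the identity on the chosen probes, and as above on the other probes that are met. ∎

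**Lower Bound.** Fix $m\in W_M$ and a run $\pi$ of $K'$ on $(01^m0^m,\varepsilon)$, of length $t$. There is no emptiness test, so $\pi$ is also a run on $(01^m0^m,v)$ for every $v$. For $j\ge0$, let $q_j$ be the BCQ with these atoms:

- $Z(x_0)$ and a path $x_0,\dots,x_{2m+1}$ of $E_{+b}$-edges spelling $01^m0^m$;
- $Z(y_0)$ and a path $y_0,\dots,y_j$ of $E_{+0}$-edges;
- $C(\bar h,x_i)$ and $C(\bar h,y_i)$ for all these variables;
- $\mathit{In}(x_{2m+1},a_0)$ and a path $a_0,\dots,a_t$ of $E_o$-edges spelling $\pi^1$;
- $\mathit{In}(y_j,b_0)$ and a path $b_0,\dots,b_t$ of $E_o$-edges spelling $\pi^2$;
- $T(a_t,b_t)$.

**Lemma 9.** *$A\models q_j$ iff $j=m$. Every match of $q_m$ in $A$ is injective.*

*Proof.* The rung $r_{m,m}$, the ancestors of its ends and its probe give a match of $q_m$.

Consider any match of $q_j$. The $C$-atoms send $\bar h$ to the hubs, and the $x_i$ and $y_i$ to cells. By the $Z$-atoms and (A1), the images of $x_{2m+1}$ and $y_j$ have values $01^m0^m$ and $0^j$.

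If $a_0$ is sent to a cell, then so are all $a_i$, because $\pi$ is a run. Otherwise (A2) puts all $a_i$ on one side of one probe. The same holds for the $b_i$. Thus neither $a_t$ nor $b_t$ is sent to $h$.

By (A3), the $a_i$ lie on the left and the $b_i$ on the right of one probe. By (A2), the images of $x_{2m+1}$ and $y_j$ form its rung. Since $m\ge1$, the left value identifies this rung as $r_{m,m}$, so $j=m$.

The $x_i$ and the $y_i$ run down branches of two different trees of cells. The $a_i$ and the $b_i$ run down the two sides of a probe. Hence the match is injective. ∎

In a chase of width $k$, the hubs and one $y_i$ fill an entire interface. This lets us shorten the $y$-path without changing the rest of the query, which Lemma 9 forbids.

**Lemma 10.** *If a WFG set $\Gamma$ of width at most $k$ and size $\ell$ is equivalent to $\Sigma_M$, then $m\le\ell\,(2N(\ell)+1)$ for all $m\in W_M$.*

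*Proof of Theorem 7.* If $W_M$ is finite, Lemma 8 shows that $\Gamma_{W_M}$ is equivalent to $\Sigma_M$. These two sets have arities $k$ and $k+1$. Their canonical forms have arities at most $k+1$ and $k+2$. This gives condition (i) of Proposition 1 in all three cases. Each target class consists of WFG sets of width at most $k$, so Lemma 10 gives condition (ii). ∎

The need for the extra argument cannot be detected from the treewidth of the entailed queries.

**Corollary 11.** *For every $k\ge2$ there is an ontology, defined by linear TGDs of arity $k+1$, such that:*

1. *it is the union of an increasing chain of ontologies defined by linear TGDs of arity $k$;*
2. *each entailed BCQ follows from an entailed BCQ of treewidth at most $k$;*
3. *no WFG set of width at most $k$ defines it.*

*Proof.* Let $M$ print all positive integers. Item 1 follows from Lemma 8, and item 3 from Lemma 10. An entailed BCQ follows from its image in some $A_V$. That image is entailed, and it has treewidth at most $k$ because the chase tree of $\Gamma_V$ has bags of size at most $k+1$. ∎

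## 6 Conclusion and Related Work

Zhang's elimination of disjunction is effective when arbitrary TGDs are allowed as output. Theorem 4 shows that requiring a weakly frontier-guarded output raises the cost to $\beta$, even on inputs equivalent to binary inclusion dependencies. Theorem 7 shows that the same cost separates consecutive arities of linear TGDs, from the step $3\to2$ upwards with conjunctive heads and from $4\to3$ upwards with single-atom heads. Both constructions rely on auxiliary symbols that occur in neither databases nor queries. We leave open the case $k=1$ of Theorem 7, which includes the step $3\to2$ for canonical rules.

The closest results are the two undecidability theorems mentioned in the introduction. Botoeva et al. (2019) characterize conjunctive-query entailment by products of models, and Lemma 5 uses the same principle. Jung, Lutz, and Marcinkowski (2022) prove that conservativity is undecidable for linear TGDs, and our probes adapt their two-track device. Our results concern all possible translations rather than a given one, lie one level higher in the arithmetical hierarchy, and determine the size of the translation.

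Hernich et al. (2018) study when description logic ontologies have Horn rewritings that preserve conjunctive queries. Under logical equivalence, there are algorithms that rewrite guarded rules into linear ones whenever possible (Console, Kolaitis, and Pieris 2021; Calautti, Console, and Pieris 2025).

Non-recursive trade-offs go back to Meyer and Fischer (1971). Kapoutsis (2004) found one between automata with $k+1$ and $k$ heads. Proposition 1 is a quantitative form of the method of Hartmanis (1980) and of Gruber, Holzer, and Kutrib (2010), and we claim no novelty for that method. The function $\beta$ is a variant of the beeping busy beaver (Aaronson 2020).

## Appendix: Detailed Proofs

### Proof of Proposition 1

We use two classical facts (Soare 1987). The set $\{M: W_M\text{ is finite}\}$ is $\Sigma^0_2$-complete. Every total function computable with a halting oracle is the pointwise limit of a computable function of two arguments.

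*Upper bounds.* The set $\Sigma$ has an equivalent in $\mathcal T$ iff there is $\Gamma\in\mathcal T$ that agrees with $\Sigma$ on all pairs $(D,q)$. Agreement on one pair is decidable, so the problem is in $\Sigma^0_2$.

Given $\Sigma$, let an enumerator go through $\mathcal T$ in order of size. It prints the size of the current candidate, searches for a pair on which the candidate disagrees with $\Sigma$, and moves on if it finds one. If $\Sigma$ has an equivalent in $\mathcal T$, the printed set is finite, and its maximum is the least size of an equivalent. The enumerator has size polynomial in $\|\Sigma\|$. Hence $\mathrm{cost}(n)\le\beta(p(n))$ for some polynomial $p$.

*Lower bounds.* By (i) and (ii), $\Sigma_M$ has an equivalent in $\mathcal T$ iff $W_M$ is finite. This proves item 1.

Let $|M|\le n$, and let $W_M$ be finite with maximum $m\ge1$. Let $M'$ print $B(j)+1$ whenever $M$ prints $j$. Then $\Sigma_{M'}$ has size polynomial in $n$, and it has an equivalent in $\mathcal T$ by (i). By (ii), every such equivalent $\Gamma$ satisfies $B(\|\Gamma\|)>B(m)$, so $\|\Gamma\|>m$. Hence $\beta(n)\le\mathrm{cost}(p(n))$ for some polynomial $p$. Both functions are nondecreasing, so one polynomial serves for both inequalities in item 2.

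For item 3, write $f(n)=\lim_t f'(n,t)$ with $f'$ computable. Let $M_n$ print $f'(n,t)+1$ for all $t$. It prints a finite set containing $f(n)+1$, and its size is polynomial in $\log n$. For large $n$ we have $p(|M_n|)\le n$, and therefore
$$f(n)<\beta(|M_n|)\le\mathrm{cost}(p(|M_n|))\le\mathrm{cost}(n).\qquad∎$$

### Proof of Lemma 2

Consider deterministic programs in which each step either pushes a bit on one of two stacks, or pops a bit from one of them and branches on it. Popping an empty stack blocks the program. Such programs simulate Turing machines with a polynomial increase in size. The stacks hold the two halves of the tape in a block code, above bottom markers that the program pushes itself. Whatever lies below the markers is never inspected.

Our machines operate on both stacks in every step. To simulate a program, let the inactive stack alternately push and pop a dummy $0$, and let the state record which stacks carry a dummy. If the active stack carries one, an extra step into a non-final state removes it first. Missing transitions lead to a non-final dead state. The runs of the machine then correspond to the prefixes of the program's computation that end in a final state.

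For $K$, the program simulates $M$ and keeps a list of the printed numbers. When a new number $m$ appears, it spends at least $m$ steps in non-final states, visits a final state once, and resumes. No other state is final.

For $K'$, the program pushes a marker on the second stack. From the first stack it pops a possibly empty block of $0$s, a nonempty block of $1$s, and one more $0$, recording the two block lengths on the second stack. It checks that the lengths are equal and then simulates $M$. It enters a final state only when $M$ prints that length. On inputs with $m=0$ it blocks, as required. ∎

### Proof of Lemma 3

Put $g(c)=c$ and $g(\bar u)=\bar v$. By (T3), all other terms of $I_p$ are inner nulls. We process the triggers of the subtree of $p$ in firing order. We maintain that $g$ maps the outputs of the processed triggers into $I$.

Let $(\sigma,\mu)$ be the next trigger. Split the body of $\sigma$ into $\Phi_1$ and $\Phi_2$, where $\Phi_1$ consists of the atoms whose $\mu$-images were output by processed triggers. The facts of $\mu(\Phi_2)$ were output outside the subtree. By (T3), they contain no inner null.

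For the variables $x$ of $\Phi_2$, set $\nu(x)=i$ if $\mu(x)=u_i$, where $u_0=c$. The tuple $\bar u$ passes the test $(\Phi_2,\nu)$. So $\bar v$ passes it too, by some match $\mu_2$. Define
$$
\mu'(x)=\begin{cases}g(\mu(x))&\text{if $\mu(x)$ is $c$, belongs to $\bar u$, or is inner,}\\ \mu_2(x)&\text{otherwise.}\end{cases}
$$
Inner nulls in the image of $\mu$ were created by processed triggers, so $g$ is defined on them. The map $\mu'$ agrees with $g\circ\mu$ on $\Phi_1$ and with $\mu_2$ on $\Phi_2$. It is therefore a match of the body in $I$.

The $\mu$-images of the frontier variables occur in $I_p$, so $\mu'$ agrees with $g\circ\mu$ on the frontier. Since $I$ satisfies $\sigma$, the match $\mu'$ extends to the head. Let $g$ send the fresh nulls of the trigger to the corresponding witnesses. This maintains the invariant, and the union of all stages is the required homomorphism. ∎

### Proof of Lemma 6

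Use the notation of Section 3 for $\Gamma$, and put
$$N'=2(\ell+1)^\ell N(\ell),\qquad B(\ell)=(3\ell)^{N'+1}.$$
Let $m\in W_M$ and $t=|\pi_m|\ge m$. If $t\le B(\ell)$ we are done, so assume $t>B(\ell)$.

By Lemma 5, the facts of any directed walk in $I$ from a $Z$-element to a $U$-element map to $\mathrm{Tree}(L)$, with the start sent to $\varepsilon$. So the label of such a walk is in $L$, and its elements are distinct nulls.

Also by Lemma 5, $I$ contains such a walk $v_0,\dots,v_t$ with label $\pi_m$. Write it as the sequence of facts
$$\alpha_0=Z(v_0),\quad \alpha_1,\dots,\alpha_t,\quad \alpha_{t+1}=U(v_t).$$
Within this sequence, $v_i$ occurs exactly in $\alpha_i$ and $\alpha_{i+1}$. Assign each $\alpha_i$ to one trigger that outputs it.

For a node $p$ of the chase tree, let $X_p$ be the set of indices assigned within its subtree. The *weight* of $p$ is $w(p)=|X_p|$. Call $v_i$ a *boundary null* of $p$ if exactly one of $i$ and $i+1$ lies in $X_p$. By (T3), the boundary nulls of a trigger belong to its interface.

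Fix an ordering $\bar u_p$ of each interface. The *shape* of $p$ records whether $0\in X_p$, and lists the positions in $\bar u_p$ of the boundary nulls in the order of the walk. There are at most $2(\ell+1)^\ell$ shapes.

*Claim.* If $w_1<\dots<w_r=t+2$ are the distinct positive weights, then $w_i\le(3\ell)^i$.

Only finitely many nodes have positive weight. We can therefore pick a node $p$ of weight $w_i$ all of whose children have smaller weight. At most $\ell$ facts are assigned to $p$ itself.

For each child of positive weight, the index set is a nonempty proper subset of $\{0,\dots,t+1\}$. So some fact assigned within that child's subtree contains a boundary null of the child, and this null lies in the bag of $p$. The bag has at most $\ell$ nulls, each occurring in at most two facts of the sequence. Hence there are at most $2\ell$ such children. With $w_0=0$ we get $w_i\le\ell+2\ell\,w_{i-1}$, which proves the claim.

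Since $t+2>B(\ell)$, the claim gives $r>N'+1$. Choose triggers of weights $w_1,\dots,w_{N'+1}$. Two of them, $p$ and $p'$, have the same shape and interface tuples of the same type, with $w(p)<w(p')\le B(\ell)$. By Lemma 3 there is a homomorphism $g:I_p\to I$ with $g(\bar u_p)=\bar u_{p'}$.

Because the shapes agree, $X_p$ and $X_{p'}$ have equally many maximal intervals. Corresponding intervals agree on whether they contain $0$ and on whether they contain $t+1$, and $g$ matches their boundary nulls. In the sequence $\alpha_0,\dots,\alpha_{t+1}$, replace the facts of each maximal interval of $X_{p'}$ by the $g$-images of the facts of the corresponding interval of $X_p$.

The result is a walk in $I$ from a $Z$-element to a $U$-element. Its length is $t-d$, where $d=w(p')-w(p)$ satisfies $1\le d\le B(\ell)$. Its label is in $L$, so Lemma 2 gives $d\ge m$. Hence $m\le B(\ell)$. ∎

### Proof of Lemma 10

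Use the notation of Section 3 for $\Gamma$. Fix $m\in W_M$ and the associated queries $q_j$. Since $\Gamma$ presents $A$, Lemma 9 shows that $I\models q_j$ iff $j=m$.

Take a match of $q_m$ in $I$. Its image consists of facts on nulls and maps homomorphically to $A$. The composite is injective by Lemma 9, so the match is injective as well. We identify the variables of $q_m$ with their images.

For $1\le i\le m$, any two nulls of $\bar h\cup\{y_{i-1},y_i\}$ occur in a common fact, and hence in a common bag. Finitely many pairwise intersecting subtrees of a tree have a common node. By (T1), some bag therefore contains the whole set. Let $t_i$ be the earliest trigger with such a bag.

A bag has at most $\ell$ nulls, so each trigger equals $t_i$ for at most $\ell$ indices $i$. Thus
$$Y=\{i:1\le i<m,\ t_i\ne t_{i+1}\}$$
has at least $m/\ell-1$ elements.

For $i\in Y$, choose an edge on the tree path from $t_i$ to $t_{i+1}$, and let $p_i$ be its lower end. By (T1), every bag on this path contains the $k$ nulls $\bar h,y_i$. They therefore belong to the interface of $p_i$. The node $p_i$ is $t_i$, $t_{i+1}$ or a parent, so by (T2) its rule has an existential variable. As $\Gamma$ has width at most $k$, the interface of $p_i$ is exactly $\bar h\cup\{y_i\}$.

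Exactly one of $t_i$ and $t_{i+1}$ lies in the subtree of $p_i$. By (T3), one of $y_{i-1}$ and $y_{i+1}$ is inner for $p_i$.

Deleting $\bar h$ and $y_i$ from the Gaifman graph of $q_m$ leaves two connected components. One is $\{y_0,\dots,y_{i-1}\}$, and the other contains $y_{i+1}$. Let $\mathit{Low}_i$ and $\mathit{High}_i$ be the sets of atoms that meet the first and the second component, respectively. Then
$$q_m=\mathit{Low}_i\cup\{C(\bar h,y_i)\}\cup \mathit{High}_i.$$

No fact contains both an inner and an outer null, so one of the two components consists of inner nulls. Every fact that contains an inner null belongs to $I_{p_i}$. Consequently,
$$\mathit{Low}_i\subseteq I_{p_i}\quad\text{or}\quad \mathit{High}_i\subseteq I_{p_i}.$$

Suppose that $|Y|>2N(\ell)$. Then there are $i<j$ in $Y$ for which the same alternative holds and the tuples $(\bar h,y_i)$ and $(\bar h,y_j)$ have the same type.

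In the first alternative, Lemma 3 gives $g:I_{p_i}\to I$ that fixes $\bar h$ and sends $y_i$ to $y_j$. Consider
$$g(\mathit{Low}_i)\cup\{C(\bar h,y_j)\}\cup \mathit{High}_j.$$
In the second alternative, it gives $g:I_{p_j}\to I$ that fixes $\bar h$ and sends $y_j$ to $y_i$. Consider
$$\mathit{Low}_i\cup\{C(\bar h,y_i)\}\cup g(\mathit{High}_j).$$

In either case the displayed subset of $I$ is a homomorphic image of $q_{m-(j-i)}$: the $y$-path has $i+(m-j)$ edges, and the rest of the query is unchanged. This contradicts the first paragraph of the proof. Hence $m/\ell-1\le|Y|\le2N(\ell)$, which is the stated bound. ∎
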